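\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\K}{\mathrm{K}}
\newcommand{\pos}{\Diamond}
\newcommand{\lid}{\doteq}

\title{A Short Completeness Proof for a Logic of Knowledge and Justifications,
Given Infinitely Many Spare Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of soundness and completeness for Genco's quantified
logic of knowledge and justifications, with the usual conventions on bound
variables. Completeness is proved for every set of hypotheses in which
infinitely many variables do not occur free, hence for every finite set. It
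follows for arbitrary sets when models interpret countably many additional
variables. Some such proviso is necessary: we show that the statement is false
without it. The countermodel comes from a single Henkin construction on a fixed
tree of theories, whose root is moved to wherever a witness is needed. No
second construction of successor states is required, and the Barcan formula is
neither derived nor used.

\medskip\noindent
\textbf{Keywords:} Epistemic logic, justification logic, completeness,
constant domains, Henkin construction.
\end{abstract}

\section{Introduction}\label{sec:intro}

Suppose that Alice cannot rule out that some program on her machine is faulty.
A model of her situation needs a state at which a particular program is faulty.
If all states share one domain, that program is also present at the actual
state, and there it must be true that Alice cannot rule out that \emph{it} is
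faulty. So choosing a witness at one state commits us to something at another.
If we have already finished describing the actual state, we are no longer free
to choose: every name has been spoken for.

This is the main difficulty in proving completeness for modal logics with
constant domains. It arises in the logic that Genco \cite{genco} introduced to
analyse computational trust, which combines quantifiers, S5 knowledge operators
$\K_a$, justification formulae $j:A$, and an identity that may vary from state
to state. The main result of \cite{genco} is that a natural deduction calculus
is sound and complete for the frame semantics of this logic. Its proof follows
the traditional route \cite{thomason,hc}. One construction produces a maximally
consistent set with witnesses. A second, more delicate one produces successors
of that set without any fresh variable. The second rests on the Barcan formula
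$\forall x.\K_aA\to\K_a\forall x.A$, which must itself be derived.

Our aim is to avoid the difficulty by finishing no state before the others. We
place unfinished descriptions of all states on a tree, in such a way that each
node regards the descriptions of its children as possible. The root is nobody's
child, so its description may be extended in any consistent way, and in
particular by a fresh witness. By the symmetry of S5, the role of root can be
handed to a neighbour. We therefore carry the root around the tree and add
witnesses as we go. The modal part of this argument is purely propositional,
and the quantifier part is Henkin's step for classical logic. Justifications
need almost no attention, since their accessibility relation can be taken to be
the identity. The ingredients have precedents, notably in tense logic
\cite{gabbay,venema,kashima}, which we discuss in Section~\ref{sec:related}.

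Call a variable \emph{spare} for $\Gamma$ if it is free in no member of
$\Gamma$. We prove that
\[
\Gamma\vdash A\quad\text{if, and only if,}\quad\Gamma\vDash A,
\]
whenever $\Gamma$ has infinitely many spare variables. For finite $\Gamma$ this
is no restriction. Theorem~2 of \cite{genco} is stated without the proviso and
is applied there to infinite theories, but in that generality it is false. The
quantifier is interpreted by substitution,\footnote{We refer throughout to the
revised version of \cite{genco}, whose Definition~7 has this clause.} so the
set of all formulae $P(t)$ entails $\forall x.P(x)$, although none of its finite
subsets does. The proof in \cite{genco} adds new variables to the language in
its Lemma~1, and this changes the consequence relation. If models are
understood to interpret these new variables, the equivalence holds for
\emph{every} $\Gamma$ of the original language, and we prove that form too.

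\paragraph{Structure of the Article}
Section~\ref{sec:logic} recalls the language, the calculus and the semantics.
Section~\ref{sec:sc} establishes soundness and completeness, with the routine
induction for soundness placed in Appendix~\ref{app}. Section~\ref{sec:scope}
compares the argument with earlier ones and then treats arbitrary sets of
hypotheses. We take only definitions from \cite{genco}, and the proofs rely on
no outside result.

\section{The Logic}\label{sec:logic}

We first recall the system of \cite[Section~2]{genco}.

\subsection{The Language}

There are countably infinitely many variables, and countably many agent names
$a$ and predicate symbols $P$. Terms and formulae are given by
\begin{align*}
t,s,j,k &::= x \mid ts \mid \lambda x.t \mid {!t},\\
A,B,C &::= \bot \mid t\lid s \mid P(t_1,\dots,t_n) \mid A\to B \mid A\wedge B
 \mid \forall x.A \mid \K_aA \mid j:A .
\end{align*}
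We write $\neg A$ for $A\to\bot$, $\exists x.A$ for $\neg\forall x.\neg A$, and
$\pos_aA$ for $\neg\K_a\neg A$.

A term \emph{occurs} in a formula only as a whole argument of $\lid$ or of a
predicate symbol. Quantifiers and substitutions act on these occurrences alone.
Thus compound terms behave like constants, and the $j$ in $j:A$ is never
affected. The formula $A[t/x]$ has $t$ in place of all free occurrences of $x$
in $A$. The formula $A(t/x)$ has $t$ in place of only those that lie outside
the scope of every operator $\K_a$ and $j:{}$.

As usual, we identify formulae that differ only in the names of quantified
variables, and both substitutions avoid capture.\footnote{Definition~1 of
\cite{genco} leaves open which fresh variable is used for renaming. In the
clause for $(t/x)$, we understand the renaming to reach all bound occurrences,
including those under $\K_a$ and $j:{}$. Taken literally, that clause would turn
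$(\forall y.\K_aP(y))(y/x)$ into $\forall z.\K_aP(y)$, freeing a bound variable
and making the replacement rule unsound.}

\subsection{The Calculus}

Sequents have the form $\Gamma\Rightarrow A$ with $\Gamma$ a finite multiset.
The calculus has the axioms $A\Rightarrow A$ and $\Rightarrow t\lid t$,
weakening and contraction, and the rules
\[
\frac{\Gamma,A\Rightarrow B}{\Gamma\Rightarrow A\to B}\qquad
\frac{\Gamma\Rightarrow A}{\Gamma\Rightarrow\forall x.A}\;(\forall\mathrm I)\qquad
\frac{\K_aA_1,\dots,\K_aA_n\Rightarrow A}
     {\K_aA_1,\dots,\K_aA_n\Rightarrow\K_aA}\;(\mathrm{Nec}),
\]
where $x$ is not free in $\Gamma$ in $(\forall\mathrm I)$, and $n\ge0$. Each
remaining rule simply collects the hypotheses of its premisses, so
Figure~\ref{fig:rules} shows only the right-hand sides.

\begin{figure}[ht]
\[
\frac{A\to B\quad A}{B}\qquad
\frac{\bot}{A}\;(A\text{ atomic})\qquad
\frac{\neg\neg A}{A}\qquad
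\frac{A_1\quad A_2}{A_1\wedge A_2}\qquad
\frac{A_1\wedge A_2}{A_i}
\]
\[
\frac{\forall x.A}{A[t/x]}\;(\forall\mathrm E)\qquad
\frac{t\lid s}{s\lid t}\qquad
\frac{t_1\lid t_2\quad t_2\lid t_3}{t_1\lid t_3}\qquad
\frac{t\lid s\quad A(t/x)}{A(s/x)}\;(\mathrm{Rep})
\]
\[
\frac{\K_a(A\to B)\quad\K_aA}{\K_aB}\;(\mathrm K)\qquad
\frac{\K_aA}{A}\;(\mathrm T)\qquad
\frac{\neg\K_aA}{\K_a\neg\K_aA}\;(5)
\]
\[
\frac{j:(A\to B)\quad k:A}{jk:B}\;(\mathrm{JK})\qquad
\frac{j:A}{A}\;(\mathrm{JT})\qquad
\frac{j:A}{{!j}:(j:A)}\;(\mathrm{J4})
\]
\[
\frac{k:t\lid s\quad j:(A(t/x))}{j:(A(s/x))}\;(\mathrm{JRep})\qquad
\frac{k:s\lid t\quad j:(A(t/x))}{j:(A(s/x))}\;(\mathrm{JRep})
\]
\caption{The remaining rules}\label{fig:rules}
\end{figure}

\begin{definition}[Derivability]
For a possibly infinite set or multiset $\Gamma$, we write $\Gamma\vdash A$ if
$\Delta\Rightarrow A$ is derivable for some finite multiset $\Delta$ of members
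of $\Gamma$. We call $\Gamma$ \emph{consistent} if $\Gamma\nvdash\bot$.
\end{definition}

Multiplicities play no role, so we treat hypotheses as sets. The implication
rules make $\vdash$ transitive, and we use classical propositional reasoning
without comment.

\subsection{The Semantics}

Terms denote rigidly in a constant domain, while identity and evidence depend
on the state.

\begin{definition}[Model]\label{def:model}
A model $(W,R,U,I,E)$ consists of non-empty sets $W$ and $U$ and the following
data.
\begin{itemize}
\item For each agent $a$, a reflexive and Euclidean relation $R_a$ on $W$, that
is, an equivalence relation; and a reflexive and transitive relation $R_\gamma$
on $W$.
\item A map $t\mapsto I(t)$ from the terms onto $U$.
\item For each $w\in W$, an equivalence relation $I_w(\lid)$ on $U$ and, for
each $n$-ary $P$, a set $I_w(P)\subseteq U^n$ closed under replacing a
coordinate by an $I_w(\lid)$-equivalent one.
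\item For each $w\in W$ and term $j$, a set $E_w(j)$ of formulae, such that:
\begin{enumerate}[label=(E\arabic*)]
\item if $wR_\gamma v$, then $E_w(j)\subseteq E_v(j)$;
\item if $A[t/x]\in E_w(j)$ and $I(t)=I(s)$, then $A[s/x]\in E_w(j)$;
\item if $A\in E_w(j)$, then $j:A\in E_w(!j)$;
\item if $A\to B\in E_w(j)$ and $A\in E_w(k)$, then $B\in E_w(jk)$;
\item if $A(t/x)\in E_w(j)$ and some $E_w(k)$ contains $t\lid s$ or $s\lid t$,
then $A(s/x)\in E_w(j)$.
\end{enumerate}
\end{itemize}
\end{definition}

\begin{definition}[Truth and consequence]
Truth at a state $w$ of a model is classical for $\bot$, $\to$ and $\wedge$.
The other clauses are:
\[
\begin{array}{lcl}
w\Vdash t\lid s &\text{iff}& (I(t),I(s))\in I_w(\lid);\\
w\Vdash P(t_1,\dots,t_n) &\text{iff}& (I(t_1),\dots,I(t_n))\in I_w(P);\\
w\Vdash\forall x.A &\text{iff}& w\Vdash A[t/x]\text{ for every term }t;\\
w\Vdash\K_aA &\text{iff}& v\Vdash A\text{ whenever }wR_av;\\
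w\Vdash j:A &\text{iff}& A\in E_w(j),\text{ and }v\Vdash A
   \text{ whenever }wR_\gamma v.
\end{array}
\]
We write $\Gamma\vDash A$ if, in every model, each state that verifies all
members of $\Gamma$ verifies $A$.
\end{definition}

\section{Soundness and Completeness}\label{sec:sc}

We now compare $\vdash$ with $\vDash$. Inductions on formulae are on the number
of connectives, quantifiers and operators, which substitution leaves unchanged.

\subsection{The Soundness of the Calculus}

This direction needs no assumption on the hypotheses.

\begin{theorem}[Soundness]\label{thm:sound}
For every $\Gamma$ and $A$, if $\Gamma\vdash A$, then $\Gamma\vDash A$.
\end{theorem}
\begin{proof}
By induction on derivations, every substitution instance of a derivable sequent
is valid. The cases are checked in Appendix~\ref{app}.
\end{proof}

\subsection{The Completeness of the Calculus}

We need three elementary facts about S5. Call a formula an
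\emph{$a$-literal} if it has the form $\K_aB$ or $\neg\K_aB$. In particular,
$\pos_aC$ is an $a$-literal.

\begin{lemma}\label{lem:s5}
\begin{enumerate}[label=(\roman*)]
\item If $D$ is an $a$-literal and $D\vdash C$, then $D\vdash\K_aC$.
\item $C\vdash\pos_aC$; and if $C\vdash C'$, then $\pos_aC\vdash\pos_aC'$.
\item $\vdash\pos_a(B\to\K_aB)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) For $D=\K_aB$ this is (Nec). For $D=\neg\K_aB$, rules (5) and (T) make $D$
interderivable with $\K_aD$, and (Nec) applies again.

(ii) By (T), $\K_a\neg C\vdash\neg C$. If $C\vdash C'$, then
$\K_a\neg C'\vdash\neg C$ by (T), so $\K_a\neg C'\vdash\K_a\neg C$ by (Nec).
Take contrapositives.

(iii) By (T), $\K_a\neg(B\to\K_aB)$ derives both $B$ and $\neg\K_aB$. By (Nec)
it then derives $\K_aB$ as well, so it is inconsistent.
\end{proof}

Next we say what it means for one description to regard another as possible.

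\begin{definition}[Seeing]
For a set $\Xi$ of formulae, $\pos_a\Xi$ is the set of all $\pos_aC$ where $C$
is a finite conjunction of members of $\Xi$, the empty conjunction being
$\neg\bot$. A set $\Sigma$ \emph{$a$-sees} $\Xi$ if it derives every member of
$\pos_a\Xi$.
\end{definition}

The key fact is that a description which is seen can consistently be made to
look back.

\begin{lemma}[Turning lemma]\label{lem:turn}
Suppose that $\Sigma$ is consistent and $a$-sees $\Xi$. Then
\begin{enumerate}[label=(\roman*)]
\item $\Xi\cup\{D\}$ is consistent for every $a$-literal $D$ derivable from
$\Sigma$;
\item $\Xi\cup\pos_a\Sigma$ is consistent.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Otherwise $D\vdash\neg C$ for a conjunction $C$ of members of $\Xi$. By
Lemma~\ref{lem:s5}(i), $\Sigma\vdash\K_a\neg C$. But $\Sigma$ also derives
$\pos_aC$, the negation of this formula.

(ii) By Lemma~\ref{lem:s5}(ii), any members $\pos_aC_1,\dots,\pos_aC_n$ of
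$\pos_a\Sigma$ follow from the single $a$-literal
$\pos_a(C_1\wedge\dots\wedge C_n)$, and $\Sigma$ derives it. Apply (i).
\end{proof}

We can now introduce the tree. It is fixed once and for all, and only its
labels and its root will change.

\begin{definition}[Rooted labelling]
Let $W$ be the countable set of finite sequences of formulae of the form
$\K_aB$, for all agents $a$, and let $\varepsilon$ be the empty sequence. Join
each $u\in W$ to each one-step extension $u\cdot\K_aB$ by an \emph{$a$-edge}.
This makes $W$ an undirected tree.

A \emph{labelling} assigns a set $\Sigma_u$ of formulae to each $u\in W$. It is
\emph{rooted at $r$} if $\Sigma_r$ is consistent and, when all edges are
directed away from $r$, $\Sigma_u$ $a$-sees $\Sigma_v$ for every $a$-edge from
$u$ to $v$.
\end{definition}

Two operations preserve rootedness: enlarging the label of the root, and moving
the root.

\begin{lemma}\label{lem:move}
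Consider a labelling rooted at $r$.
\begin{enumerate}[label=(\roman*)]
\item Replacing $\Sigma_r$ by a consistent superset gives a labelling rooted at
$r$.
\item If an $a$-edge joins $r$ to $v$, then adding $\pos_a\Sigma_r$ to
$\Sigma_v$ gives a labelling rooted at $v$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) No edge points to $r$, and enlarging a set preserves what it sees.

(ii) The new label of $v$ is consistent by Lemma~\ref{lem:turn}(ii). Only the
edge between $r$ and $v$ changes direction, and the new label of $v$ $a$-sees
$\Sigma_r$ by construction. Every other edge either leaves $v$, whose label has
grown, or has both its labels unchanged.
\end{proof}

A single enumeration now produces all the states of the countermodel.

\begin{lemma}[Saturation lemma]\label{lem:sat}
Let $\Sigma$ be consistent and have infinitely many spare variables. There are
consistent sets $T_u$ $(u\in W)$, closed under derivability, such that
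$\Sigma\subseteq T_\varepsilon$ and, for all $u$, $B$, $x$ and $a$:
\begin{enumerate}[label=(\alph*)]
\item $B\in T_u$ or $\neg B\in T_u$;
\item $\forall x.B\in T_u$ if, and only if, $B[t/x]\in T_u$ for every term $t$;
\item if $\K_aB\notin T_u$, then $B\notin T_v$ for some $v$ such that $T_u$ and
$T_v$ contain the same $a$-literals.
\end{enumerate}
\end{lemma}
\begin{proof}
Label $\varepsilon$ with $\Sigma$ and each node $u\cdot\K_aB$ with
$\{B\to\K_aB\}$. By Lemma~\ref{lem:s5}(ii) and (iii), every set $a$-sees
$\{B\to\K_aB\}$, so this labelling is rooted at $\varepsilon$. Enumerate all
pairs $(u,\forall x.B)$ of a node and a universal formula, and treat them in
turn as follows.
\begin{enumerate}
\item Move the root to $u$, one edge at a time, by Lemma~\ref{lem:move}(ii).
\item Add $\forall x.B$ to $\Sigma_u$ if the result is consistent. Otherwise
add $\neg B[y/x]$, where $y$ is free neither in $\Sigma_u$ nor in
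$\forall x.B$.
\end{enumerate}
Such a $y$ exists because each label has only finitely many free variables
beyond those of $\Sigma$. This is true initially, and both steps preserve it.
Adding $\neg B[y/x]$ preserves consistency. For otherwise
$\Sigma_u\vdash B[y/x]$, and $(\forall\mathrm I)$ gives
$\Sigma_u\vdash\forall x.B$, so the first alternative would have applied. By
Lemma~\ref{lem:move}(i), the resulting labelling is rooted at $u$.

Let $T_u$ consist of the formulae derivable from $\Sigma_u$ at some stage.
Labels only grow, and each node is the root at infinitely many stages. Hence
all labels are consistent at all stages, and $T_u$ is consistent and closed
under derivability. It contains either $\forall x.B$ or some $\neg B[y/x]$.
Together with $(\forall\mathrm E)$, this gives (b). Taking $x$ not free in $B$,
it gives (a).

For (c), take $v=u\cdot\K_aB$. Suppose that $T_u$ and $T_v$ differ on an
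$a$-literal. By (a), there is then a stage at which one of $\Sigma_u,\Sigma_v$
derives some $\K_aC$ and the other derives $\neg\K_aC$. At that stage one of
the two labels $a$-sees the other, contradicting Lemma~\ref{lem:turn}(i). So
$T_u$ and $T_v$ contain the same $a$-literals, and in particular
$\K_aB\notin T_v$. Since $B\to\K_aB\in T_v$, we have $B\notin T_v$.
\end{proof}

It remains to read a model off these sets.

\begin{definition}[Tree model]
Given sets $T_u$ as in Lemma~\ref{lem:sat}, take $W$ as the set of states. Let
$uR_av$ hold when $T_u$ and $T_v$ contain the same $a$-literals, and let
$R_\gamma$ be the identity on $W$. Let $U$ be the set of terms, let $I(t)=t$,
and put
\begin{align*}
I_u(\lid)&=\{(t,s)\mid t\lid s\in T_u\},\\
I_u(P)&=\{(t_1,\dots,t_n)\mid P(t_1,\dots,t_n)\in T_u\},\\
E_u(j)&=\{A\mid j:A\in T_u\}.
\end{align*}
\end{definition}

\begin{lemma}\label{lem:model}
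The tree model is a model.
\end{lemma}
\begin{proof}
The relations $R_a$ and $R_\gamma$ are equivalence relations by definition, and
$I$ is onto. Conditions (E1) and (E2) are trivial, since $R_\gamma$ and $I$ are
identities. The other conditions hold because $T_u$ is closed under
derivability. The axiom and the symmetry and transitivity rules for $\lid$ make
$I_u(\lid)$ an equivalence relation. Rule (Rep), applied to
$P(t_1,\dots,x,\dots,t_n)$ with $x$ fresh, gives the condition on $I_u(P)$.
Rules (J4), (JK) and (JRep) give (E3), (E4) and (E5), respectively.
\end{proof}

In this model, truth and membership coincide.

\begin{lemma}[Truth lemma]\label{lem:truth}
For all $u\in W$ and all $A$, $u\Vdash A$ if, and only if, $A\in T_u$.
\end{lemma}
\begin{proof}
We argue by induction on $A$, for all $u$ at once. The atomic cases hold by
definition. The cases of $\bot$, $\to$ and $\wedge$ follow from consistency,
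closure under derivability and Lemma~\ref{lem:sat}(a). The case of $\forall$
follows from Lemma~\ref{lem:sat}(b).
\begin{itemize}
\item $A=\K_aB$. If $\K_aB\in T_u$ and $uR_av$, then $\K_aB\in T_v$, so
$B\in T_v$ by (T), and $v\Vdash B$. If $\K_aB\notin T_u$, then
Lemma~\ref{lem:sat}(c) gives $v$ with $uR_av$ and $v\nVdash B$.
\item $A=j:B$. Since $R_\gamma$ is the identity, $u\Vdash j:B$ means that
$j:B\in T_u$ and $u\Vdash B$. The second condition follows from the first, by
(JT) and the induction hypothesis.\qedhere
\end{itemize}
\end{proof}

Completeness follows at once.

\begin{theorem}[Completeness]\label{thm:complete}
Let $\Gamma$ be a set or multiset of formulae with infinitely many spare
variables, for instance a finite one. If $\Gamma\vDash A$, then
$\Gamma\vdash A$.
\end{theorem}
\begin{proof}
If $\Gamma\nvdash A$, then $\Gamma\cup\{\neg A\}$ is consistent and has
infinitely many spare variables. Apply Lemma~\ref{lem:sat} to it. By
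Lemmas~\ref{lem:model} and~\ref{lem:truth}, the state $\varepsilon$ of the tree
model verifies $\Gamma$ and falsifies $A$.
\end{proof}

\section{The Scope of the Argument}\label{sec:scope}

We first place the proof among its predecessors, and then examine the
assumption on spare variables.

\subsection{Related work: completeness with constant domains}\label{sec:related}

The only earlier proof for this logic that we know is Genco's \cite{genco}. We
keep its term domain and its definitions of $I$ and $E$. That proof adapts the
canonical model argument of Hughes and Cresswell \cite[Chapter~14]{hc}, which
goes back to Thomason \cite{thomason}. Tanaka and Ono \cite{to} give an
algebraic counterpart through the Rasiowa--Sikorski lemma. Fitting and
Salvatore \cite{fs} build a canonical model for a first-order justification
logic with an explicit Barcan axiom. In these arguments a state is completed
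before its successors are built. One must then show, by the Barcan formula or
an analogue, that witnesses for a successor can still be found.

That step has no counterpart in our proof, where every witness is a fresh
variable and $(\forall\mathrm I)$ is invoked only once.
Lemma~\ref{lem:sat} does the work of both the Lindenbaum lemma and the
existence lemma of \cite{genco} (Lemmas~1 and~5 there). The verifications that
$R_a$ is Euclidean, that $R_\gamma$ is transitive and that evidence is
monotone also disappear. The price is a reliance on symmetry, the same feature
of S5 that underlies Prior's derivation of the Barcan formula \cite{prior}. We
make no claim about logics that lack it.

The individual ingredients are not ours. The witness step is Henkin's
\cite{henkin}, and Lemma~\ref{lem:s5} consists of textbook facts. Building all
states together is familiar from Kripke's tableaux \cite{kripke} and Fine's
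diagrams \cite{fine} for quantified S5 with one modality, and from the
step-by-step method \cite[Section~4.6]{brv}. Lyon and Orlandelli \cite{lo} do
it by proof search in nested sequent calculi for many quantified modal logics.

Closest to our argument are two techniques of tense logic. Gabbay
\cite{gabbay} and Venema \cite{venema} use converse modalities to insert fresh
names for states under nested diamonds. Kashima's turn rules \cite{kashima}
bring any node of a nested sequent to the root; see also \cite{gpt}.
Lemma~\ref{lem:move}(ii) is a version of this idea for consistent sets.
Finally, taking $R_\gamma$ to be the identity amounts to placing at each state
a model in the style of Mkrtychev \cite{mkrtychev}. Our contribution is the
arrangement: a fixed tree, labelled from the start with the formulae
$B\to\K_aB$, on which a condition on single edges suffices to run one Henkin
enumeration.

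\subsection{Arbitrary sets of hypotheses}

Substitutional quantification is well known not to be compact \cite{db}. Here
this means that the assumption of Theorem~\ref{thm:complete} cannot be dropped,
or even weakened to any finite number of spare variables.

\begin{proposition}\label{prop:fail}
For every finite set $V$ of variables there are $\Gamma$ and $A$ such that all
members of $V$ are spare for $\Gamma$, $\Gamma\vDash A$ and $\Gamma\nvdash A$.
\end{proposition}
\begin{proof}
Let $n=|V|$, let $P$ be unary, and put
\[
\Gamma=\{P(t)\mid t\text{ a term},\ t\notin V\},\qquad
A=\forall z_0\dots\forall z_n.\,\neg\Bigl(\bigwedge_{i\le n}\neg P(z_i)\wedge
   \bigwedge_{i<l\le n}\neg\,z_i\lid z_l\Bigr).
\]
Among any $n+1$ terms, either one lies outside $V$ or two are the same. Hence
$\Gamma\vDash A$.

Given a finite $\Delta\subseteq\Gamma$, take the model with one state, the
terms as domain and $I(t)=t$. Interpret $\lid$ as equality and $P$ as
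$\{t\mid P(t)\in\Delta\}$, and leave all other predicates and all evidence sets
empty. The state verifies $\Delta$. It falsifies $A$, since $P$ fails of
infinitely many terms. By Theorem~\ref{thm:sound}, $\Delta\nvdash A$. So
$\Gamma\nvdash A$.
\end{proof}

The failure also affects the theory $\Sigma_{\mapsto}$ of $\beta$-reduction in
\cite[Section~5.2]{genco}. That theory contains $(\lambda x.x)t\mapsto t$ for
every term $t$, so it entails $\forall y.\exists z.\,z\mapsto y$. A one-state
model as above shows that none of its finite subsets does.

For such theories, models must be allowed objects that no term of the original
language names. Add countably infinitely many new variables, as is done in
\cite[Lemma~1]{genco}, and write $\vDash^+$ for consequence over the models of
the enlarged language. No assumption on the hypotheses is then needed.

\begin{corollary}[Arbitrary hypotheses, enlarged language]
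For every set or multiset $\Gamma$ and formula $A$ of the original language,
$\Gamma\vdash A$ if, and only if, $\Gamma\vDash^+A$.
\end{corollary}
\begin{proof}
Theorems~\ref{thm:sound} and~\ref{thm:complete} apply to the enlarged language,
where the new variables are spare for $\Gamma$. So $\Gamma\vDash^+A$ holds
exactly when $A$ is derivable from $\Gamma$ in that language. Only finitely
many variables appear in such a derivation. Replace the new ones throughout,
including inside compound terms and justifications, by distinct old variables
that do not appear in it. The result is a derivation of the same sequent in the
original language.
\end{proof}

\appendix
\section{Proof of Soundness}\label{app}

\noindent\textbf{Theorem~\ref{thm:sound}.}
\emph{For every $\Gamma$ and $A$, if $\Gamma\vdash A$, then $\Gamma\vDash A$.}

\begin{proof}
Let $\sigma$ map variables to terms, and extend it to fix all compound terms.
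Write $A\sigma$ for the result of applying $\sigma$ simultaneously to all free
occurrences of variables in $A$, avoiding capture. We show by induction on a
derivation of $\Gamma\Rightarrow A$ that $\Gamma\sigma\vDash A\sigma$ for every
$\sigma$. The identity map then gives the theorem.

Suppose that the last rule is $(\forall\mathrm I)$, with conclusion
$\Gamma\Rightarrow\forall x.B$. Let $\sigma_t$ send $x$ to $t$ and agree with
$\sigma$ elsewhere. Since $x$ is not free in $\Gamma$, we have
$\Gamma\sigma_t=\Gamma\sigma$, so $\Gamma\sigma\vDash B\sigma_t$ for every $t$.
The formulae $B\sigma_t$ are exactly the instances of $(\forall x.B)\sigma$,
which settles this case.

For the replacement rules, call $(C,C')$ a \emph{$(t,s)$-pair} if $C'$ arises
from $C$ by changing some free occurrences of $t$ into free occurrences of $s$,
none of them in the scope of an operator $\K_a$ or $j:{}$. Occurrences of
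compound terms count as free. These are exactly the pairs $(A(t/x),A(s/x))$: to
recover $A$, put a fresh variable $x$ at the changed places. We have:
\begin{itemize}
\item[$(*)$] If $w\Vdash t\lid s$, then the members of a $(t,s)$-pair have the
same truth value at $w$.
\end{itemize}
This follows by induction on $C$. For atoms, use the conditions on $I_w$ one
argument at a time. The connectives are immediate. Corresponding instances of a
pair of universal formulae again form a $(t,s)$-pair. If $C$ has the form
$\K_aB$ or $j:B$, then $C'=C$.

A substitution $\sigma$ turns a $(t,s)$-pair into a
$(\sigma(t),\sigma(s))$-pair. Hence it turns an instance of (Rep) or (JRep)
into an instance of the same rule. The same is clear for the axioms and for all
other rules except $(\forall\mathrm I)$. It therefore suffices to check that
the axioms are valid and that these rules preserve validity.
\begin{itemize}
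\item The axioms, the structural and propositional rules,
$(\forall\mathrm E)$, and symmetry and transitivity of $\lid$ are immediate
from the definitions. Rule (Rep) follows from $(*)$.
\item Rules (T) and (JT) follow from reflexivity. Rules (K) and (JK) follow
from modus ponens at each successor, together with (E4) for (JK).
\item An $a$-literal has the same truth value throughout an $R_a$-class. This
gives (5). It also gives (Nec): if the hypotheses $\K_aA_i$ hold at $w$, they
hold at every $R_a$-successor of $w$, and hence so does $A$.
\item For (J4), let $w\Vdash j:A$. By transitivity and (E1), $j:A$ holds at
every $R_\gamma$-successor of $w$. By (E3), $j:A\in E_w(!j)$.
\item For (JRep), the premisses make $t\lid s$ and $A(t/x)$ true at every
$R_\gamma$-successor of $w$. By $(*)$, $A(s/x)$ is true there too. By (E5),
$A(s/x)\in E_w(j)$.\qedhere
\end{itemize}
\end{proof}

\end{document}
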